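# Forecasting Mean Field Neural Network Training from Finitely Many Nonlinear Observables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the learning curve of a shallow network can be forecast from $k$ continuous, possibly nonlinear, observables of its initial parameter distribution. For every nontrivial bounded smooth activation and every data distribution, the optimal worst-case error has order $1/k$ as soon as the width $N$ and the time horizon exceed a multiple of $k$. Both conditions are needed. Accuracy $\varepsilon$ therefore takes order $\min\{N,1/\varepsilon\}$ observables, which is $\sqrt N$ at the scale of the mean field fluctuations. The lower bound persists for stochastic gradient descent, even if all its randomness is known in advance. When the output weights are also trained, the optimal error has order $k^{-p}$ on every ball of the $p$-Wasserstein space, for every positive integer $p$ and every finite horizon. For tanh neurons with orthonormal inputs and binary labels, the optimal error over all of training is exactly $1/(k+1)$. The lower bounds rest on a diagonal argument, which produces a network whose loss drops at a time when its own observables predict that it will not.

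**Mathematics Subject Classification (MSC2020):** 68T07, 41A46, 54F45.

## 1 Introduction

We consider a shallow network with $N$ neurons, whose parameters $W^1,\dots,W^N\in\mathbb R^d$ are recorded in the measure $\mu=\frac1N\sum_i\delta_{W^i}$. Its prediction, and its loss under the data distribution $\pi$, are
$$g_\mu(x)=\int\sigma^*(w,x)\,d\mu(w),\qquad R(\mu)=\tfrac12\,\mathbb E_\pi|g_\mu(x)-y|^2 .$$
At large width, stochastic gradient descent (SGD) follows a deterministic flow $\mu\mapsto\mu_t$, up to Gaussian fluctuations of size $N^{-1/2}$. We refer to the works by S.Mei, A.Montanari & P.-M.Nguyen [12] and by A.Descours, A.Guillin, M.Michel & B.Nectoux [4]. We call $t\mapsto R_t(\mu):=R(\mu_t)$ the *learning curve* of $\mu$.

A.Descours & G.Lacour [5] examine this model through an observation functional $\Phi$ with values in $\mathbb R^k$. They transfer the central limit theorem to $\Phi$, and they decide when a finite dimensional quantity of interest factors locally as $F\circ\Phi$. In their criterion, $k$ is given and the factorization is exact. Here we take the future of training as the quantity of interest and treat $k$ as the unknown. *How many observables of the present state are needed to forecast the learning curve, for instance to within its finite-width fluctuations?*

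For a class $\mathcal A$ of initial laws and a horizon $T\in(0,\infty]$, define
$$e_k(\mathcal A,T):=\inf_{\Phi,F}\ \sup_{\mu\in\mathcal A}\ \sup_{0\le t<T}\big|R_t(\mu)-F(\Phi(\mu),t)\big| . \tag{1}$$
The observation $\Phi:\mathcal A\to\mathbb R^k$ is continuous and the forecast $F$ is arbitrary. Both may depend on $\sigma^*,\pi,\mathcal A,T$, and neither has to be computable. Any closed system of differential equations for $k$ continuous summary statistics, from which the loss can be read, is a competitor in (1).

Let $\mathcal E_N$ be the set of empirical measures of $N$ points and $\mathcal E_\infty$ the set of all probability measures, both with the narrow topology. Set $\Delta=R_{\max}-R_{\min}$, where $R_{\max}$ and $R_{\min}$ are the supremum and infimum of $R$ on $\mathcal E_\infty$. Assumptions A1–A3 are listed in Section 3. The first essentially says that the activation is smooth, bounded and not constant in $w$.

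**Theorem 1 (Optimal forecasting error).** *Assume A1. There are $c,C>0$, depending only on $\sigma^*$ and $\pi$, such that for all $k\ge0$, $N\le\infty$ and $T\le\infty$ with $\min\{N,T\}\ge C(k+1)$,*
$$\frac{c}{k+1}\le e_k(\mathcal E_N,T)\le\frac{\Delta}{2(k+1)} .$$
*The upper bound holds for all $N$ and $T$. Moreover, $e_k(\mathcal E_N,T)=0$ if $k>2Nd$, and $e_k(\mathcal E_N,T)\le CT/k^2$ if $k\ge3$.*

The last sentence shows that neither the condition on $N$ nor the condition on $T$ can be relaxed beyond the value of $C$. The upper bound $\Delta/(2(k+1))$ uses only that the loss is nonincreasing. Thus, up to a constant, learning curves are as hard to forecast as arbitrary monotone functions. Boundedness matters: for $\sigma^*(w,x)=w\cdot x$, the mean of $\mu$ determines the whole curve.

**Corollary 2.** *Assume A1. For $N$ large and $\varepsilon\ge0$ small, the least $k$ with $e_k(\mathcal E_N,\infty)\le\varepsilon$ lies between two positive multiples of $\min\{N,1/\varepsilon\}$. In particular, it has order $\sqrt N$ for $\varepsilon=N^{-1/2}$, and order $N$ for exact forecasts.*

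Closed equations for a few statistics are known in other regimes. See the works by D.Saad & S.Solla [14] and by G.Ben Arous, R.Gheissari & A.Jagannath [2] for boundedly many neurons in high input dimension. S.Marcotte, G.Peyré & R.Gribonval [11] study exact reductions of linear and ReLU networks through a kernel inclusion criterion.

The closest work we know is by L.-J.Wang, D.Li, H.Duan & J.Wang [15], who ask for macroscopic states of much smaller dimension than the parameter space. They construct such states for ReLU networks, valid while no neuron changes its activation pattern. They also give a rank obstruction to exact smooth reductions. For ReLU networks with scalar input, it forces $2N$ coordinates when the entire input-output function must be recovered. Corollary 2 gives a linear bound when only the loss must be recovered, for every model satisfying A1, even with a single training sample. It allows merely continuous observations and gives the sharp order at every accuracy. We know of no earlier lower bound for approximate forecasts from arbitrary continuous observables.

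Our second result concerns the noisy mini-batch algorithm of [4, 5], recalled in (SGD) below with its noise exponent $\beta$. We call the sequence of all its mini-batches and noise variables the *seed*, and write $\mathcal R(W)$ for the loss of the weights $W$.

**Theorem 3 (SGD with a known seed).** *Assume A1 and A2, and let $\beta>1/2$. There are $c,C>0$ such that, whenever $N\ge C(k+1)$, the seed has the following property with probability at least $1-C(k+1)(N^{-1}+N^{1-2\beta})$. For every continuous $\Phi:(\mathbb R^d)^N\to\mathbb R^k$ and every $F$, both possibly depending on the seed, there are an initialization $W_0$ and a step $j\le C(k+1)N$ with*
$$|\mathcal R(W_j)-F(\Phi(W_0),j)|\ge\frac c{k+1}.$$

In the regime $\beta>3/4$ of the central limit theorem, this probability tends to one for $k=O(\sqrt N)$. Forecasting SGD to within $N^{-1/2}$ thus requires at least order $\sqrt N$ observables.

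The preceding results use long horizons and all initializations. When output weights are trained, as in $\sigma^*((a,b),x)=a\tanh(b\cdot x)$, the obstruction appears near every initial law and in arbitrarily short time. We write $\mathcal W_p$ for the Wasserstein distance.

**Theorem 4 (Trained output weights).** *Assume A3. Let $p\ge1$ be an integer and $0<T<\infty$. Let $\mathcal A$ consist of the compactly supported laws in a nonempty open ball of the $p$-Wasserstein space, with the topology of $\mathcal W_p$. There are $c,C>0$ such that, for all $k\ge0$,*
$$c\,(k+1)^{-p}\le e_k(\mathcal A,T)\le C\,(k+1)^{-p}.$$

The quantity (1) is a version of the continuous nonlinear width of R.DeVore, R.Howard & C.Micchelli [6]. Its order for Sobolev and Besov balls is known, see R.DeVore, G.Kyriazis, D.Leviatan & V.Tikhomirov [7]. The classical lower bounds apply the Borsuk–Ulam theorem to a linear ball inside the class. We have no such ball inside the set of learning curves, and argue differently.

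A monotone curve is almost flat at most times. From an accurate forecast we extract $k+1$ continuous functions of the observation, at least one of which always points to such a time. Brouwer's theorem then gives an initialization whose loss drops at all $k+1$ of the times computed from it. The coloured cubes used in the first step go back to H.Lebesgue and A.Kolmogorov, see P.Ostrand [13]. The link between such colourings and fixed points is familiar from the work by D.Gale [9]. The new ingredient is that each neuron can be given a prescribed position at its own, state dependent, time.

**Example 5.** Let $\sigma^*(w,x)=\tanh(w\cdot x)$, and let $\pi$ be uniform on $n_0\ge1$ samples with orthonormal inputs $x_i$ and labels $y_i=\pm1$. Then $\Delta=2$, and we prove in Section 4 that
$$e_k(\mathcal E_\infty,\infty)=\frac1{k+1}\qquad\text{for every }k\ge0 .$$
So the constant in the upper bound of Theorem 1 cannot be improved. ⋄

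All these statements are worst-case. The initializations we construct are finely tuned, and we make no claim about a typical i.i.d. draw. It also matters that $\Phi$ is a single continuous map: D.Krieg, E.Novak & M.Ullrich [10] show that logarithmically many *adaptively chosen* continuous measurements recover a vector to any precision.

Section 2 describes the dynamics, and Section 3 collects the assumptions and known results. Section 4 contains the proofs. Four auxiliary estimates are proved in Appendix A.

## 2 Mean field and stochastic gradient dynamics

We normalize the learning rate to one by rescaling $\sigma^*$ and $y$. Let $H=L^2(\pi)$, with scalar product $(\cdot,\cdot)$ and norm $|\cdot|$. The residual of a single neuron is the element $\varsigma(w):(x,y)\mapsto\sigma^*(w,x)-y$ of $H$. Set
$$r(\mu)=\int\varsigma\,d\mu,\qquad V_\rho(w)=(\rho,\varsigma(w))\quad(\rho\in H),$$
so that $R(\mu)=\frac12|r(\mu)|^2$. The mean field flow is $\mu_t=(X_t)_\#\mu$, where
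$$\partial_tX_t=-\nabla V_{r_t}(X_t),\qquad X_0=\mathrm{id},\qquad r_t=r(\mu_t). \tag{2}$$
Differentiating the loss gives
$$-\partial_tR_t(\mu)=\int|\partial_tX_t|^2\,d\mu . \tag{3}$$

For $W\in(\mathbb R^d)^N$, let $\mu_W$ be its empirical measure, $\mathcal R(W)=R(\mu_W)$ and $\|W\|^2=\frac1N\sum_i|W^i|^2$. For a signed measure $\omega$ on the data space, put
$$G_\omega(W)^i=\int\big(g_{\mu_W}(x)-y\big)\nabla_w\sigma^*(W^i,x)\,d\omega(x,y).$$
Then $G:=G_\pi$ is the gradient of $\mathcal R$ for the norm $\|\cdot\|$. We have $G(W)^i=\nabla V_{r(\mu_W)}(W^i)$, so on $\mathcal E_N$ equation (2) reads $\dot W=-G(W)$. The stochastic algorithm is
$$W_{j+1}=W_j-\tfrac1N\,G_{\pi_j}(W_j)+N^{-\beta}\gamma_j, \tag{SGD}$$
where $\pi_j$ is the empirical law of the $j$-th mini-batch and $\gamma_j$ has independent standard Gaussian coordinates. For (SGD), we set $W(j/N)=W_j$ and interpolate linearly.

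## 3 Preliminary results

### 3.1 Assumptions

We write $\mathcal C_b^\infty$ for smooth maps that are bounded together with each of their derivatives.

- **A1 (Bounded activation).** The map $\varsigma$ belongs to $\mathcal C_b^\infty(\mathbb R^d;H)$, is not constant, and has relatively compact range.
- **A2 (Sampling).** The activation belongs to $\mathcal C_b^\infty(\mathbb R^d\times\mathbb R^{d'})$ and $\pi$ has compact support. Each mini-batch consists of fresh independent samples from $\pi$. The batch sizes, the samples and the variables $\gamma_j$ are independent.
- **A3 (Trained output weights).** We have $y\in H$, $w=(a,b)\in\mathbb R\times\mathbb R^{d-1}$ and $\sigma^*(w,x)=a\,\phi(b,x)$. The map $b\mapsto\phi(b,\cdot)$ belongs to $\mathcal C_b^\infty(\mathbb R^{d-1};H)$ and is not constant.

The standing assumptions of [5] are $\sigma^*\in\mathcal C_b^\infty$ in both variables and a moment bound on $y$. By the Arzelà–Ascoli theorem they imply A1, unless $\varsigma$ is constant. On a finite training set only the values of $\sigma^*$ at the training inputs matter, so A1 and A2 also cover $\tanh(w\cdot x)$.

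### 3.2 Known results

Under A1, equation (2) has a unique global solution, and $\mu\mapsto R_t(\mu)$ is narrowly continuous for each $t$, locally uniformly in $t$. This is the classical estimate of R.Dobrushin [8].

Under A3, write $u_\rho(b)=(\rho,\phi(b,\cdot))$. Then (2) becomes
$$\dot a=-u_{r_t}(b),\qquad\dot b=-a\nabla u_{r_t}(b). \tag{4}$$
For compactly supported $\mu$, identity (3) gives $|r_t|\le|r_0|$. Hence $|\dot a|\le C|r_0|$ and $|\dot b|\le C|r_0||a|$, and the solution is unique, smooth and defined for all $t\ge0$.

We also use a theorem of T.Amir, S.Gortler, I.Avni, R.Ravina & N.Dym [1]: for almost every choice of $2Nd+1$ affine functions $\ell_i$ on $\mathbb R^d$, the moments $\int\tanh(\ell_i)\,d\mu$ separate the points of $\mathcal E_N$.

Finally, suppose that any two learning curves in the same fiber of $\Phi$ differ by at most $2\varepsilon$. Then the midpoint of the range of $R_t$ on each fiber is a forecast with error at most $\varepsilon$. All our upper bounds are obtained in this way.

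## 4 Proofs of the results

We begin with the two topological statements on which every lower bound rests.

**Proposition 6 (Diagonal principle).** *Let $B$ be a nonempty compact metric space and $n\ge1$. Let $f_0\ge f_1\ge\dots\ge f_n$ be continuous real functions on $B$ with $\sup f_0-\inf f_n\le D$, and let $\kappa>0$. Suppose that for all continuous maps $\theta_0,\dots,\theta_k:B\to[0,n-1]$, called clocks, there is $W\in B$ such that*
$$f_l(W)-f_{l+1}(W)\ge\kappa\quad\text{for every integer }l\in\{\theta_0(W),\dots,\theta_k(W)\}. \tag{5}$$
*Then, for every continuous $\Phi:B\to\mathbb R^k$ and every $F$,*
$$e:=\sup_{W\in B}\max_{0\le l\le n}|f_l(W)-F(\Phi(W),l)|\ \ge\ \frac12\Big(\kappa-\frac Dn\Big).$$

*Proof.* Suppose that $n(\kappa-2e)>D$.

*First step - Every observed value excludes a drop at some time.* For $0\le l<n$, consider the compact set
$$C_l=\Phi\big(\{W\in B: f_l(W)-f_{l+1}(W)\ge\kappa\}\big).$$
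Suppose that some $z$ lies in every $C_l$, and let $\bar f_l$ be the supremum of $f_l$ on $\Phi^{-1}(z)$. Each $f_l$ oscillates by at most $2e$ on this fiber. Choosing $W$ in the fiber with a drop at $l$, we get
$$\bar f_l\ge f_{l+1}(W)+\kappa\ge\bar f_{l+1}-2e+\kappa .$$
Summing over $l$ gives $D\ge n(\kappa-2e)$, which is false. So $\bigcap_lC_l=\emptyset$. By compactness, every sufficiently small cube $Q$ that meets $\Phi(B)$ is disjoint from some $C_{l(Q)}$.

*Second step - Construction of the clocks.* Fix a small $\lambda>0$. For $0\le j\le k$, the cubes of colour $j$ are
$$\lambda\prod_{i=1}^k\big[n_i+j+\tfrac13,\ n_i+j+k+\tfrac23\big],\qquad n_i\in(k+1)\mathbb Z .$$
Cubes of one colour are closed and pairwise disjoint. A point $z$ lies in no cube of colour $j$ only if some coordinate of $z/\lambda$ is within $1/3$ of $j+(k+1)\mathbb Z$. Each of the $k$ coordinates rules out at most one of the $k+1$ colours, so the cubes cover $\mathbb R^k$.

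Finitely many cubes meet $\Phi(B)$. By Tietze's theorem, there is a continuous $\vartheta_j:\mathbb R^k\to[0,n-1]$ equal to $l(Q)$ on each such cube $Q$ of colour $j$. Take $\theta_j=\vartheta_j\circ\Phi$, and let $W$ satisfy (5). The point $\Phi(W)$ lies in a cube $Q$ of some colour $j$, so $\theta_j(W)=l(Q)$. Then (5) gives $\Phi(W)\in C_{l(Q)}$, contradicting the choice of $l(Q)$. ∎

Adding to $f_l$ a number independent of $W$ does not change the best achievable error, since that number can be absorbed into $F$.

**Lemma 7 (Prescribed positions).** *Let $B$ be a finite product of closed Euclidean balls with centers $v^i$ and radius $M$. For $W\in B$, let $W^i(t)$, $0\le t\le S$, be paths that are jointly continuous in $(t,W)$ and satisfy $|W^i(t)-W^i|\le M$. For any continuous maps $t^i:B\to[0,S]$, there is $W\in B$ with $W^i(t^i(W))=v^i$ for all $i$.*

*Proof.* Apply Brouwer's theorem to the map $W\mapsto\big(v^i+W^i-W^i(t^i(W))\big)_i$, which sends $B$ into itself. ∎

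**Proof of Theorem 3 and of the lower bound in Theorem 1.** We treat the flow and SGD together. Since $\mathcal E_N\subset\mathcal E_\infty$, we may assume $N<\infty$.

*First step - Choice of target positions.* The closed convex hull $\mathcal K$ of $\varsigma(\mathbb R^d)$ is compact, and the residuals $r(\mu)$ form a dense subset of it. Since $\varsigma$ is not constant, strict convexity of $|\cdot|^2$ gives $\Delta>0$.

Suppose that $\rho\in\mathcal K$ and that $V_\rho$ is constant. Then $(\rho,\rho')=|\rho|^2$ for all $\rho'\in\mathcal K$. Hence $|\rho'|\ge|\rho|$ on $\mathcal K$, that is, $\frac12|\rho|^2=R_{\min}$. So $\nabla V_\rho\not\equiv0$ for every $\rho$ in the compact set $\{\rho\in\mathcal K:\frac12|\rho|^2\ge R_{\min}+\Delta/4\}$. A finite subcover gives points $v_1,\dots,v_q$ and $c_0>0$ such that
$$R(\mu)\ge R_{\min}+\Delta/4\ \Longrightarrow\ \max_{1\le i\le q}|\nabla V_{r(\mu)}(v_i)|\ge c_0 . \tag{6}$$
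By convexity, $R_{\max}=\sup_wR(\delta_w)$. As $\varsigma$ is bounded, there are $v_0\in\mathbb R^d$ and $m_0\in(0,1)$ such that
$$\mu(\{v_0\})\ge1-m_0\ \Longrightarrow\ R(\mu)\ge R_{\min}+\Delta/2 . \tag{7}$$

*Second step - A monotone sequence.* Lemma 8 in Appendix A provides a time step $\tau$, bounded above and below by positive constants, and numbers $\zeta_l\ge0$ independent of the initialization $W$. They are such that the functions
$$f_l(W):=\mathcal R(W(l\tau))-\sum_{i<l}\zeta_i$$
satisfy
$$f_l(W)-f_{l+1}(W)\ge\frac\tau2\,\|G(W(l\tau))\|^2 . \tag{8}$$
Set
$$\kappa=\frac{\tau c_0^2m_0}{4q(k+1)},\qquad n=\lceil4\Delta/\kappa\rceil,$$
so that $n$ and $n\tau$ are at most $C(k+1)$. From now on we assume that $\sum_{l<n}\zeta_l\le\Delta/4$. For the flow, all $\zeta_l$ vanish. For SGD, Lemma 8 and Markov's inequality show that this event has the probability stated in Theorem 3. We may then take $D=2\Delta$.

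*Third step - Construction of the initialization.* Let $N\ge q(k+1)/m_0$ and
$$N_1=\Big\lfloor\frac{m_0N}{q(k+1)}\Big\rfloor\ge\frac{m_0N}{2q(k+1)} .$$
Form disjoint groups of $N_1$ neurons, indexed by $(j,i)$ with $0\le j\le k$ and $1\le i\le q$. Give the group $(j,i)$ the target $v_i$. Give the target $v_0$ to the remaining neurons, whose total mass is at least $1-m_0$.

Up to time $n\tau$, every neuron moves by at most some $M$, which may depend on the seed but not on $W$. Let $B$ be the product of the balls of radius $M$ around the targets. Given clocks $\theta_0,\dots,\theta_k$, Lemma 7 yields $W\in B$ with two properties:

- each group $(j,i)$ is at $v_i$ at time $\tau\theta_j(W)$;
- the remaining neurons are at $v_0$ at time $n\tau$.

By the second property, (7) and (8), we have $\mathcal R(W(l\tau))\ge R_{\min}+\Delta/4$ for all $l\le n$. If $l=\theta_j(W)$ is an integer, the first property and (6) therefore give
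$$\|G(W(l\tau))\|^2\ge c_0^2N_1/N .$$
With (8), this is (5). Proposition 6 shows that every forecast has error at least $\frac12(\kappa-2\Delta/n)\ge\kappa/4$ on the times $0,\tau,\dots,n\tau$. Since $\kappa\ge c/(k+1)$, both claims follow. ∎

**Proof of the upper bounds in Theorem 1.** Fix $\eta>0$ and set $\ell_j=R_{\min}+j\Delta/(k+1)$. Let $\chi_j:\mathbb R\to[0,1]$ be continuous, equal to $0$ below $\ell_j$ and to $1$ above $\ell_j+\eta$. Define the continuous observables
$$\Phi_j(\mu)=\int_0^\infty e^{-t}\chi_j(R_t(\mu))\,dt,\qquad1\le j\le k .$$
Suppose that $R_s(\mu)-R_s(\nu)>\Delta/(k+1)+\eta$ for some $s$. Then some $j\in\{1,\dots,k\}$ satisfies $R_s(\nu)<\ell_j$ and $\ell_j+\eta<R_s(\mu)$. Monotonicity and continuity of the curves give $\Phi_j(\nu)\le1-e^{-s}<\Phi_j(\mu)$. Hence curves in one fiber differ by at most $\Delta/(k+1)+\eta$. Letting $\eta\to0$ proves the first bound.

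If $k>2Nd$, the theorem of [1] provides an injective observation on $\mathcal E_N$, so $e_k=0$.

Finally, the velocity $v=\partial_tX_t$ satisfies $\partial_tv=-\nabla^2V_{r_t}(X_t)v-\nabla V_{\dot r_t}(X_t)$, and $|\dot r_t|\le C\|v\|_{L^2(\mu)}$. By (3), $|\partial_t^2R_t|\le-C\,\partial_tR_t$, so $\int_0^T|\partial_t^2R_t|\,dt\le C\Delta$. Lemma 9 with $p=2$ and $n=\lfloor k/3\rfloor$ gives $e_k\le CT/k^2$. ∎

**Proof of Corollary 2.** Let $k$ be the least admissible integer. The upper bounds give $k\le\min\{2Nd+1,\Delta/(2\varepsilon)\}$. The lower bound gives $k+1\ge\min\{N/C,c/\varepsilon\}$. ∎

**Proof of Theorem 4.** By Lemma 10, the learning curve depends continuously on $\mu\in\mathcal A$ in the uniform norm. By Lemma 11, its $p$-th derivative is bounded in $L^1(0,T)$. Lemma 9 then gives the upper bound for $k\ge p+1$. Smaller $k$ are covered because the loss is bounded on $\mathcal A$. We turn to the lower bound.

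*First step - A reference law.* Choose $b_1,b_2$ with $\phi(b_1,\cdot)\ne\phi(b_2,\cdot)$ in $H$. The affine functional $\mu\mapsto u_{r(\mu)}(b_1)-u_{r(\mu)}(b_2)$ takes different values at $\delta_{(1,b_1)}$ and $\delta_{(1,b_2)}$. It is therefore nonzero on a dense set of finitely supported laws. Fix such a law $\mu\in\mathcal A$, with residual $r_t$. There are $b_*$, $c_0>0$ and $T_0\in(0,T)$ such that
$$|\nabla u_{r_t}(b_*)|\ge3c_0\qquad(0\le t\le T_0). \tag{9}$$

*Second step - Adding $k+1$ fast neurons.* Let $\delta\in(0,1]$ be small and $A\ge1$ large. Constants below do not depend on $k$, $A$, $\delta$ or $W$. For $W=(W^0,\dots,W^k)\in(\mathbb R^{d-1})^{k+1}$, set
$$\mu^W=\big(1-(k+1)m\big)\mu+m\sum_{j=0}^k\delta_{(A,W^j)},\qquad m=\frac{\delta}{(k+1)A^p}.$$
Put $s=(k+1)mA=\delta A^{1-p}\le\delta$. We have $\int(1+|a|)\,d|\mu^W-\mu|\le Cs$, and in particular $|r(\mu^W)|\le C$. By Lemma 10, the residual $r^W_t$ and the flow $X^W_t$ of $\mu^W$ satisfy
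$$|r^W_t-r_t|+\sup_{\operatorname{supp}\mu}|X^W_t-X_t|\le Cs\qquad(t\le T_0). \tag{10}$$

Let $(a_j(t),b_j(t))$ be the added neurons. By (4), for $A$ large we have $a_j(t)\in[A/2,2A]$ and $|\dot b_j|\le C_0A$. Let $B$ be the product of $k+1$ balls with center $b_*$ and radius $C_0AT_0$. For $W\in B$,
$$\mathcal W_p(\mu^W,\mu)^p\le C(k+1)mA^p=C\delta .$$
So $\mu^W\in\mathcal A$ if $\delta$ is small.

*Third step - A monotone difference.* By (10), the contribution of the original neurons to (3) changes by at most $C_1s$. Hence the function
$$f(t,W)=R_t(\mu^W)-R_t(\mu)-C_1st$$
satisfies, on $[0,T_0]$,
$$|f|\le Cs,\qquad-\partial_tf\ge m\sum_j|\dot b_j|^2 .$$

Set $h=c_1/A$ with $c_1$ small, $n=\lfloor T_0/h\rfloor$ and $f_l=f(lh,\cdot)$. Given clocks, Lemma 7 yields $W\in B$ with $b_j(h\theta_j(W))=b_*$ for all $j$. Suppose that $l=\theta_j(W)$ is an integer. On $[lh,(l+1)h]$ we have $|b_j-b_*|\le C_0c_1$. If $c_1$ and $\delta$ are small, (9) and (10) give $|\nabla u_{r^W_t}(b_j)|\ge c_0$ on this interval. Therefore
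$$f_l(W)-f_{l+1}(W)\ge m\Big(\frac{Ac_0}2\Big)^2h=\frac{c_0^2c_1}4\cdot\frac s{k+1}=:\kappa .$$

Here $D\le Cs$, so $D/n\le C's/A$. Fix $\delta$, and take $A=C_2(k+1)$ with $C_2$ so large that $D/n\le\kappa/2$. Proposition 6 gives
$$e_k(\mathcal A,T)\ge\frac\kappa4=\frac{c_0^2c_1\,\delta\,C_2^{1-p}}{16}\,(k+1)^{-p}. \qquad ∎$$

**Proof of the formula in Example 5.** The upper bound is that of Theorem 1. For the lower bound, use laws carried by the line $w=z\sum_iy_ix_i$, $z\in\mathbb R$. They stay on this line, where
$$\dot z=\frac{\varrho_t}{n_0\cosh^2z},\qquad\varrho_t=\int(1-\tanh z)\,d\mu_t\in(0,2),\qquad R_t=\frac{\varrho_t^2}2 .$$
In particular, every $z$ increases and $\varrho_t$ decreases.

Set $q_j=(1-j/(k+1))^{1/2}$, and take atoms $z_0,\dots,z_k$ with masses $m_j=q_j-q_{j+1}$. Fix $h$ and $n$, and let $f_l=R_{lh}$ on the set $B=[-2nh,2nh]^{k+1}$ of initial positions. Order statistics are continuous, so we may assume that the clocks satisfy $\theta_0\le\dots\le\theta_k$. By Lemma 7, there is an initialization for which each $z_j$ vanishes at time $t_j=(\theta_j+\frac12)h$.

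Below, $o(1)$ refers to $h\to\infty$ and is uniform in $n$ and in the clocks. Up to time $t_j$, the atoms $z_j,\dots,z_k$ are nonpositive, so $\varrho_t\ge m_k$. At time $t_j-h/2$ these atoms therefore satisfy $\tanh z\le-1+o(1)$, and $\varrho\ge2q_j-o(1)$.

At time $t_j+h/2$ there are two cases. Either $\varrho\le h^{-1/2}$, or $\varrho\ge h^{-1/2}$ throughout $[t_j,t_j+h/2]$. In the second case the atoms $z_0,\dots,z_j$, which are nonnegative at time $t_j$, satisfy $\tanh z\ge1-o(1)$. In both cases $\varrho\le2q_{j+1}+o(1)$.

Between these two times, the loss thus drops by at least $2q_j^2-2q_{j+1}^2-o(1)=\frac2{k+1}-o(1)$. Apply Proposition 6 with $D=2$, then let $n\to\infty$ and $h\to\infty$. ∎

## Appendix A. Auxiliary probabilistic and analytic results

### A.1 A descent inequality uniform in the initialization

Let $L$ be a Lipschitz constant of $G$ for $\|\cdot\|$. Under A2, we take it to be a Lipschitz constant of $G_\omega$ for every probability measure $\omega$ on $\operatorname{supp}\pi$. It can be chosen independently of $N$.

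**Lemma 8.** *Let $N\ge8L$ and $\tau=\lfloor N/(8L)\rfloor/N\in[\frac1{16L},\frac1{8L}]$. There are numbers $\zeta_l\ge0$, independent of the initialization, such that*
$$\mathcal R(W((l+1)\tau))\le\mathcal R(W(l\tau))-\frac\tau2\|G(W(l\tau))\|^2+\zeta_l .$$
*For the flow, $\zeta_l=0$. For (SGD) under A2, $\mathbb E\zeta_l\le C(N^{-1}+N^{1-2\beta})$.*

*Proof.* It suffices to treat $l=0$. Set $\Gamma=\|G(W_0)\|$, $S=\max_{j\le N\tau}\|W_j-W_0\|$ and
$$\eta=\max_{j\le N\tau}\Big\{\sup_W\Big\|\frac1N\sum_{i<j}G_{\pi_i-\pi}(W)\Big\|+N^{-\beta}\Big\|\sum_{i<j}\gamma_i\Big\|\Big\}.$$
Sum (SGD) and replace each $G_{\pi_i}(W_i)$ by $G_{\pi_i}(W_0)$. For $j\le N\tau$, this gives
$$\big\|W_j-W_0+\tfrac jNG(W_0)\big\|\le L\tau S+\eta\le S/8+\eta .$$
Hence $S\le\frac87(\tau\Gamma+\eta)$. Since $\mathcal R$ has an $L$-Lipschitz gradient,
$$\mathcal R(W(\tau))-\mathcal R(W_0)\le-\tau\Gamma^2+\Gamma\Big(\frac{\tau\Gamma}7+\frac{8\eta}7\Big)+\frac8{49}\Big(\tau\Gamma^2+\frac{\eta^2}\tau\Big)\le-\frac\tau2\Gamma^2+\frac{3\eta^2}\tau .$$
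The last step uses $8\Gamma\eta\le\tau\Gamma^2+16\eta^2/\tau$. Take $\zeta_0=3\eta^2/\tau$. For the flow, the same computation applies with integrals in place of sums and $\eta=0$.

To estimate $\eta$, let $O\subset\mathbb R^{d'+1}$ be an open ball containing $\operatorname{supp}\pi$, and fix an integer $s>(d'+1)/2$. By A2, the integrand defining $G_\omega(W)^i$ is bounded in the Sobolev space $H^s(O)$, uniformly in $W$, $i$ and $N$. Thus $\sup_W\|G_\omega(W)\|\le C\|\omega\|_{H^s(O)'}$. By the Sobolev embedding, the measures $\pi_i-\pi$ are bounded martingale differences in the Hilbert space $H^s(O)'$. Also $\mathbb E\|\gamma_i\|^2=d$. Doob's inequality gives $\mathbb E\eta^2\le CN\tau(N^{-2}+N^{-2\beta})$. ∎

### A.2 Continuous encoding of functions with an integrable derivative

The next lemma is a continuous version of the adaptive partitions of M.Birman & M.Solomjak [3], see also [7].

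**Lemma 9.** *Let $p,n\ge1$, $M>0$, and let $\mathcal F$ be the set of $f\in\mathcal C^p([0,T])$ with $\int_0^T|f^{(p)}|\le M$. There is a map $\Psi:\mathcal F\to\mathbb R^{(p+1)n}$, continuous for the uniform norm, such that $\Psi(f)=\Psi(g)$ implies $\|f-g\|_\infty\le C_pMT^{p-1}n^{-p}$.*

*Proof.* For an interval $J$, let $E_f(J)$ be the uniform distance on $J$ from $f$ to the polynomials of degree less than $p$. Set $\Omega_f(J)=E_f(J)+M|J|^p/T$. This quantity is continuous in $f$ and in the endpoints of $J$, and strictly increasing in $J$. Taylor's formula gives
$$\Omega_f(J)\le|J|^{p-1}\int_J\big(|f^{(p)}|+M/T\big).$$
Put $\varepsilon=2MT^{p-1}n^{-p}$, $t_0=0$ and $t_{i+1}=\max\{t\in[t_i,T]:\Omega_f([t_i,t])\le\varepsilon\}$. These nodes depend continuously on $f$. If $t_n<T$, each of the $n$ intervals has $\Omega_f=\varepsilon$. Hölder's inequality then gives $n\varepsilon^{1/p}<T^{1-1/p}(2M)^{1/p}$, which is false. So $t_n=T$.

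Let $\Psi(f)$ list $t_1,\dots,t_n$ and the values of $f$ at $p$ equally spaced points of each interval. Suppose that $\Psi(f)=\Psi(g)$. On each interval, $f-g$ vanishes at these $p$ points and lies within $2\varepsilon$ of a polynomial of degree less than $p$. Lagrange interpolation gives $|f-g|\le C_p\varepsilon$. ∎

### A.3 Stability and regularity with trained output weights

**Lemma 10.** *Assume A3, and fix a compactly supported law $\mu$ and finite $K,T$. Let $\tilde\mu$ be any compactly supported law with $|r(\tilde\mu)|\le K$, with residual $\tilde r_t$ and flow $\tilde X_t$. For $t\le T$ and a constant $C$ independent of $\tilde\mu$,*
$$|\tilde r_t-r_t|+\sup_{\operatorname{supp}\mu}|\tilde X_t-X_t|\le C\min\Big\{\mathcal W_1(\mu,\tilde\mu),\ \int(1+|a|)\,d|\tilde\mu-\mu|\Big\}.$$

*Proof.* Along both flows, the residual is bounded and $a$ moves by at most a constant. The field (4) is Lipschitz in the residual and in $(a,b)$ wherever the residual and $a$ are bounded. Grönwall's lemma therefore gives $|\tilde X_t-X_t|\le C\int_0^t|\tilde r-r|$ on $\operatorname{supp}\mu$. Writing $\psi_t=\varsigma\circ\tilde X_t$, we obtain
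$$|\tilde r_t-r_t|\le\Big|\int\psi_t\,d(\tilde\mu-\mu)\Big|+C\int_0^t|\tilde r-r| .$$
Uniformly in $t$ and $\tilde\mu$, the map $\psi_t$ is bounded by $C(1+|a|)$ and is Lipschitz on each set where $a$ is bounded. In particular, $|\psi_t(w)-\psi_t(w')|\le C|w-w'|$ whenever $w'\in\operatorname{supp}\mu$. So the first term on the right is bounded by a multiple of either quantity in the minimum. Grönwall's lemma concludes. ∎

**Lemma 11.** *Assume A3, and let $p\ge1$ be an integer. The quantity $\int_0^T|\partial_t^pR_t(\mu)|\,dt$ is bounded uniformly over compactly supported laws with $\int|a|^p\,d\mu\le M$.*

*Proof.* For $p=1$ this follows from monotonicity, so let $p\ge2$. Along a characteristic $(a,b)$, put $\lambda=1+|a(0)|$ and $\xi=\nabla u_{r_t}(b)$. We have $|r_t|+|\xi|\le C$ and $|a(t)-a(0)|\le C$. We claim that, for $1\le j\le p-1$,
$$|a^{(j)}|\le C\lambda^{j-1},\qquad|b^{(j)}|\le C\lambda^j,\qquad|r_t^{(j)}|\le C .$$
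Suppose this holds at all lower orders. Differentiating (4) $j-1$ times gives the first two bounds. They imply $|\partial_t^j(a\,\phi(b,\cdot))|\le C\lambda^{j+1}$, and the third bound follows by integration against $\mu$, since $j+1\le p$.

Next,
$$\dot\xi=-a\nabla^2u_{r_t}(b)\,\xi+\nabla u_{\dot r_t}(b).$$
For $i\le p-2$, the $i$-th time derivative of the matrix coefficient is $O(\lambda^{i+1})$, and that of the last term is $O(\lambda^i)$. By induction, $|\xi^{(j)}|\le C\lambda^{j-1}(1+\lambda|\xi|)$ for $0\le j\le p-1$. Hence $|\partial_t^j(a\xi)|\le C\lambda^j(1+\lambda|\xi|)$ in the same range. Identity (3) reads $-\partial_tR_t=\int\big(u_{r_t}(b)^2+|a\xi|^2\big)d\mu$, so
$$|\partial_t^pR_t|\le C\int\lambda^{p-1}(1+\lambda|\xi|)^2\,d\mu . \tag{11}$$
Finally,
$$\frac d{dt}\big(a\,u_{r_t}(b)\big)=-u_{r_t}(b)^2-|a\xi|^2+a\,u_{\dot r_t}(b),$$
which yields $\int_0^T|a\xi|^2dt\le C\lambda$. Since $\lambda|\xi|\le|a\xi|+C$, integrating (11) in time gives the bound $C\int\lambda^p\,d\mu$. ∎
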